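\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\rmin}{\underline{r}}
\newcommand{\gmin}{\underline{g}}
\newcommand{\gft}{g_{\mathrm{FT}}}
\DeclareMathOperator{\co}{co}

\begin{document}
\title{Closest-Neighbor Behavioral Avoidance: Fixed-Time Collapse under Velocity Feedforward above Two Thirds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fixed-time null-space-based behavioral control, an agent avoids only its closest object and feeds forward the velocity of that object. We ask whether this law is safe when the objects are teammates running the same law. Let the feedforward have weight $\kappa\in[0,1]$. For every $\kappa>2/3$, a sufficiently large team of identical agents has a Filippov solution that shrinks to one point in finite time. No obstacle or formation task is needed, and a higher avoidance gain hastens the collapse. For $\kappa=1$, with mutually closest agents sharing their effort equally, 32 agents suffice. For second-order agents with smooth repulsion and a fast velocity loop, arbitrarily small ranging errors reproduce such a collapse to any accuracy from an open set of initial states. The value $2/3$ is exact when the repulsion speed has a finite positive limit at contact. In that case, for $\kappa\le2/3$ and small formation velocities, all solutions avoid collisions and reach a separation depending on the team size in fixed time. For unbounded repulsion, exactness is proved for shape-preserving collapse only. A one-sided feedforward gives the same type of safety guarantee for every $\kappa$, with bounded or unbounded repulsion.
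\end{abstract}

\section{Introduction}
Teams of mobile robots usually have to pursue a collective goal and keep clear of each other at the same time. The null-space-based (NSB) behavioral approach handles this by ranking the tasks \cite{antonelli2006,antonelli2010}. Collision avoidance comes first, and the formation velocity is projected onto the directions that leave the distance to the closest object unchanged.

Zhou, Cheng, Sun and Xia \cite{zhou2021}, extending \cite{zhou2020}, combined this approach with fixed-time stabilization \cite{polyakov2012}. To cope with moving objects, their law feeds forward the velocity of the closest object, which may be an obstacle or a teammate. While that object stays the same, its motion is cancelled exactly and the task error decays in fixed time.

Within a team, two further effects arise. The velocity that is fed forward already contains a feedforward term, so speeds accumulate along chains of agents. Moreover, several neighbors can be equally close, and the system can slide along such ties. This raises a simple question: \emph{can a team collide when each member does nothing but avoid its closest teammate?}

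The closest earlier analysis is that of Cort\'es and Bullo \cite{cortes2005}, see also \cite{cortes2008}. They study agents in a convex polygon that move away from the closest agent or wall, and they relate this law to sphere packing. It has no feedforward term. Generalized solutions of attractive nearest-neighbor interactions are examined in \cite{ceragioli2021}. Collision avoidance is proved in \cite{dimarogonas2009,wang2017} for laws that react to all nearby agents at once. Santillo and Jankovic \cite{santillo2020} identify the algebraic loop created by using the observed actions of other agents, and they prove a guarantee for two agents. We are not aware of an earlier study of feedforward combined with ties between closest neighbors.

We give the feedforward a weight $\kappa\in[0,1]$, where $\kappa=0$ is plain repulsion and $\kappa=1$ is the choice in \cite{zhou2021}. The contributions are as follows.

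(1) For every $\kappa>2/3$, we construct a planar Filippov solution along which a large team contracts to a point. For $\kappa=1$, with equal sharing between mutually closest agents, it needs 32 agents. Under the gain function of \cite{zhou2021}, every task error follows the designed fixed-time dynamics \emph{backwards}, at a reduced rate.

(2) For $\kappa>2/3$, smooth repulsion and a fast velocity loop, an arbitrarily small periodic ranging error drives a large team of second-order agents into an arbitrarily small ball. This takes finitely many switches and works from an open set of initial states.

(3) If $\kappa\le2/3$, the repulsion speed has a finite positive limit at contact, and the formation velocities are small, then no team can collide. A one-sided feedforward removes the restrictions on $\kappa$ and on the limit. In both cases a positive separation is reached in fixed time, with bounds that deteriorate with the team size.

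Section~\ref{sec2} states the model and the problem. Section~\ref{sec3} constructs the collapse, and Section~\ref{sec4} treats second-order agents. Section~\ref{sec5} gives the safe designs, Section~\ref{sec6} works out the 32-agent example, and Section~\ref{sec7} concludes. The longer proofs are in the Appendix.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm, and $\co$ is the convex hull. The plane is identified with $\mathbb C$, with imaginary unit $\mathrm i$, and with the first two coordinates of $\bR^m$.

\section{Preliminaries and Problem Formulation}\label{sec2}

\subsection{Closest-Neighbor Avoidance Behavior}
Consider agents $i\in V=\{1,\dots,n\}$ at distinct positions $x_i\in\bR^m$, where $n,m\ge2$. Define
\[
r_i:=\min_{j\ne i}\|x_i-x_j\|,\quad \rmin:=\min_i r_i,\quad
u_{ij}:=\frac{x_i-x_j}{\|x_i-x_j\|}.
\]
Let $s(i)$ be the closest neighbor of agent $i$, and write $u_i:=u_{i\,s(i)}$. Let $d>0$ be the radius of the repulsive zone and $v_i(t,x)$ the formation velocity. An agent with $r_i\ge d$ uses $\dot x_i=v_i$. An agent with $r_i<d$ uses
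\begin{subequations}\label{law}
\begin{align}
\dot x_i&=c_iu_i+(I-u_iu_i^\top)v_i,\label{lawa}\\
c_i&=g(r_i)+\kappa\,u_i^\top\dot x_{s(i)}.\label{lawb}
\end{align}
\end{subequations}
We call $g$ the \emph{repulsion speed} and $c_i$ the \emph{escape speed}. The following assumption holds throughout.

\begin{assumption}\label{as1}
The function $g$ is continuous on $(0,d]$, and $\gmin(r):=\inf_{(0,r]}g>0$ for each $r<d$. The functions $v_i$ are continuous, and $\|v_i\|\le\bar v$.
\end{assumption}

In \cite{zhou2021}, the task error is $\tilde\rho_i=(d^2-r_i^2)/2$, the task Jacobian is $J=r_iu_i^\top$, and the merged velocity is
\[
J^\dagger\big[\lambda\alpha(\tilde\rho_i)+J\dot x_{s(i)}\big]+(I-J^\dagger J)v_i .
\]
Since $J^\dagger=u_i/r_i$, this is \eqref{law} with $\kappa=1$ and $g=\gft$, where
\begin{equation}\label{gft}
\begin{aligned}
\gft(r)&:=\frac{\lambda}{r}\,\alpha\Big(\frac{d^2-r^2}{2}\Big),\\
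\alpha(\rho)&:=(\beta_1\rho^{\nu_1}+\beta_2\rho^{\nu_2})^{\nu_0}.
\end{aligned}
\end{equation}
All parameters are positive, with $\nu_0\nu_2<1<\nu_0\nu_1$. While $s(i)$ is fixed, this law gives
\begin{equation}\label{design}
\dot{\tilde\rho}_i=-\lambda\alpha(\tilde\rho_i).
\end{equation}

\begin{remark}
We take $\lambda$ constant and common to all agents. The law in \cite{zhou2021} also smooths $\alpha$ in a thin layer between the safe distance $\tilde d$ and $d$, which does not affect motion with $r_i<\tilde d$. Its extra term for local minima acts only when the two task velocities cancel exactly, and it is omitted here.
\end{remark}

\subsection{Patterns and Solutions}
A configuration is \emph{generic} if its mutual distances differ from each other and from $d$. Such configurations form an open set of full measure. At each of them $r_{s(i)}\le r_i$, with equality only if $s(s(i))=i$. Hence the map $s$ is a pattern in the following sense.

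\begin{definition}
A \textbf{pattern} is a map $s:V\to V$ all of whose cycles have length two. These cycles are the \textbf{pairs}. The \textbf{depth} of $i$ is the number of iterations of $s$ needed to reach a pair.
\end{definition}

For a pair $\{i,j\}$ with $r_i<d$, equation \eqref{lawb} reads $c_i=g(r_i)-\kappa c_j$ and $c_j=g(r_i)-\kappa c_i$. If $\kappa<1$, its only solution is
\begin{equation}\label{pair}
c_i=c_j=\frac{g(r_i)}{1+\kappa}.
\end{equation}
If $\kappa=1$, only $c_i+c_j$ is determined, and we adopt the equal sharing \eqref{pair}. The other velocities follow by induction on the depth. We write $F_s(t,x)$ for the team velocity obtained from a prescribed pattern $s$ in this way.

The closed loop is thus a locally bounded vector field $X(t,x)$ that is continuous at generic configurations. As in \cite{zhou2021}, solutions are taken in the sense of Filippov \cite{filippov1988}. They are the locally absolutely continuous curves that satisfy, for almost all $t$,
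\begin{equation}\label{fil}
\dot x\in\mathcal F(t,x):=\co\Big\{\lim_{l\to\infty}X(t,x^l):\ x^l\to x,\ x^l\text{ generic}\Big\}.
\end{equation}

\subsection{Problem Formulation}
A solution \emph{collides} if $\rmin$ is not bounded away from zero on some bounded time interval. The problem is to find the weights $\kappa$ for which some team has a colliding solution. The next lemma suggests the answer.

\begin{lemma}\label{l1}
At a generic configuration, if $j=s(i)$ and $s(j)\ne i$, then $u_i^\top u_j\ge-1/2$.
\end{lemma}
\begin{proof}
We have $r_i^2\le\|x_i-x_{s(j)}\|^2=r_i^2+r_j^2+2r_ir_j\,u_i^\top u_j$. Hence $u_i^\top u_j\ge-r_j/(2r_i)\ge-1/2$.
\end{proof}

Along a long, straight, evenly spaced chain, the escape speed approaches $g/(1-\kappa)$. An agent beside the chain, at the extreme angle of Lemma~\ref{l1}, then has escape speed close to
\[
g\Big(1-\frac{\kappa}{2(1-\kappa)}\Big).
\]
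This is negative exactly when $\kappa>2/3$, and the agent is then pulled \emph{towards} the neighbor that it avoids. A single pull is harmless, because that neighbor is moving away. The next section shows that pulls can be combined to contract a whole team.

\section{Fixed-Time Collapse of a Team}\label{sec3}

\subsection{The Crown Configuration}
Let $N\ge7$, $n=2N$ and $h=\pi/N$. Take a regular $N$-gon with unit sides, and erect an equilateral triangle on the outside of each side, as in Fig.~\ref{fig1}. With indices modulo $N$, the vertices are
\begin{align*}
b_k&=R_be^{2kh\mathrm i}, & R_b&=\frac1{2\sin h},\\
a_k&=R_ae^{(2k-1)h\mathrm i}, & R_a&=\frac{\cot h+\sqrt3}{2}.
\end{align*}
We call this configuration the \emph{crown} and denote it by $p$. The $b_k$ form its \emph{ring}, and $a_k$ is the \emph{tip} over $b_{k-1}b_k$. The $3N$ sides of the triangles are its \emph{edges}. Agents are named after their positions in $p$.

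\begin{figure}[t]\centering
\begin{tikzpicture}[scale=0.62]
\foreach \k in {0,...,15}{
 \draw ({22.5*\k}:2.563)--({22.5*\k+22.5}:2.563)--({22.5*\k+11.25}:3.380)--cycle;}
\foreach \k in {0,...,15}{
 \fill ({22.5*\k}:2.563) circle (2.5pt);
 \draw[fill=white] ({22.5*\k+11.25}:3.380) circle (2.5pt);}
\node at (0:2.05){$b_0$};\node at (22.5:2.05){$b_1$};
\node at (11.25:3.9){$a_1$};\node at (-11.25:3.9){$a_0$};
\end{tikzpicture}
\caption{The crown with $N=16$.}\label{fig1}
\end{figure}

Measured from the outward radius at $b_k$, the unit vectors
\[
a_{k+1}-b_k,\quad a_k-b_k,\quad b_k-b_{k-1},\quad b_{k+1}-b_k
\]
have the respective angles
\begin{equation}\label{angles}
\tfrac\pi6+h,\quad -\tfrac\pi6-h,\quad \tfrac\pi2-h,\quad \tfrac\pi2+h .
\end{equation}
The vector $a_k-b_k$ makes the angle $\pi/6$ with the outward radius at $a_k$. All inner products below are read from these angles.

Let $\mathcal S$ be the set of patterns in which every $\{i,s(i)\}$ is an edge. The next lemma shows that each of them contributes to the Filippov set.

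\begin{lemma}\label{l2}
The smallest distance in $p$ is $1$, and it is attained exactly on the edges. Moreover, $F_s(t,rp)\in\mathcal F(t,rp)$ for all $s\in\mathcal S$ and $r\in(0,d)$.
\end{lemma}

If all $v_i$ vanish, then $F_s(t,rp)=g(r)f_s$, where $f_s\in\bR^{2n}$ depends only on $\kappa$, $N$ and $s$. Put
\[
\mathcal P:=\co\{f_s:s\in\mathcal S\}.
\]
The rotations and reflections of the crown permute the $f_s$, so they preserve $\mathcal P$. Every agent lies on a mirror axis, so the average of a field over these symmetries is radial. We identify that average with the pair $(B,A)$ formed by the mean outward velocity of the ring and that of the tips. In this notation, $p=(R_b,R_a)$.

\subsection{Two Avoidance Patterns}
In the first pattern $s_1$, each tip $a_k$ is paired with $b_k$. The tips move outwards and push the ring inwards:
\begin{equation}\label{BA1}
B_1=-\frac{\cos(\frac\pi6+h)}{1+\kappa},\qquad A_1=\frac{\sqrt3}{2(1+\kappa)}.
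\end{equation}

In the second pattern $s_2$, the only pair is $\{b_0,b_1\}$. Agent $b_k$ avoids $b_{k-1}$ for $2\le k\le N-1$, and each $a_k$ avoids $b_k$. In units of $g$, the escape speeds of the ring are
\begin{equation}\label{z}
z_0=z_1=\frac1{1+\kappa},\qquad z_k=1+\kappa\cos(2h)\,z_{k-1}.
\end{equation}
The escape speed of $a_k$ is $1-\kappa z_k/2$ for $1\le k\le N-1$, and that of $a_0$ is $1+\kappa z_0\cos(\frac\pi3-2h)$. With $\Sigma:=\sum_{k=1}^{N-1}z_k$, we obtain
\begin{equation}\label{BA2}
\begin{aligned}
B_2&=\frac{(\Sigma+z_0)\sin h}{N},\\
A_2&=\frac{\sqrt3}{2N}\Big[N+\kappa z_0\cos(\tfrac\pi3-2h)-\frac{\kappa\Sigma}2\Big].
\end{aligned}
\end{equation}
Here the ring moves almost tangentially and expands only slowly. If it moves fast enough, it pulls the tips inwards.

\subsection{Merged Collapse Velocity}
Suppose that two pairs $(B_1,A_1)$ and $(B_2,A_2)$ satisfy
\begin{equation}\label{signs}
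B_1<0<A_1,\quad B_2>0,\quad \Delta:=B_1A_2-A_1B_2>0 .
\end{equation}
Then $A_2<0$, and the weights
\[
w_1=\frac{R_aB_2-R_bA_2}{Z},\qquad w_2=\frac{R_bA_1-R_aB_1}{Z}
\]
are positive, where $Z>0$ normalizes their sum to one. Direct substitution gives
\begin{equation}\label{mix}
w_1(B_1,A_1)+w_2(B_2,A_2)=-\mu p,\quad \mu=\Delta/Z>0 .
\end{equation}
For \eqref{BA1} and \eqref{BA2}, condition \eqref{signs} is equivalent to
\begin{equation}\label{star}
\Big[\frac{\kappa\Sigma}2-N-\kappa z_0\cos(\tfrac\pi3-2h)\Big]\cos(\tfrac\pi6+h)>(\Sigma+z_0)\sin h .
\end{equation}

\begin{lemma}\label{l3}
If $\kappa\in(2/3,1]$, then \eqref{star} holds for all sufficiently large $N$. It also holds for $\kappa=1$ and $N=16$. Whenever it holds, there is $\mu>0$ such that $-\mu p$ is an interior point of $\mathcal P\subset\bR^{2n}$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{t1}
Let $\kappa\in(2/3,1]$, let $N\ge7$ satisfy \eqref{star}, and let $n=2N$. There are $\mu,\varepsilon>0$, depending only on $\kappa$ and $N$, with the following property. Let $r_0\in(0,d)$, and suppose that the $v_i$ are parallel to the plane of the crown, with $\bar v\le\varepsilon\,\gmin(r_0)$. Then
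\begin{equation}\label{collapse}
x(t)=r(t)p,\qquad \dot r=-\mu g(r),\quad r(0)=r_0,
\end{equation}
is a Filippov solution of \eqref{law}, \eqref{pair}. Along it, all agents reach the origin at the finite time $T_c=\int_0^{r_0}dr/(\mu g(r))$.

If $g=\gft$, then every task error satisfies
\begin{equation}\label{reverse}
\dot{\tilde\rho}_i=+\mu\lambda\alpha(\tilde\rho_i),
\end{equation}
and, independently of $r_0$ and $d$,
\begin{equation}\label{Tc}
T_c\le\frac1{\mu\lambda}\Big[\frac1{\beta_1^{\nu_0}(\nu_0\nu_1-1)}+\frac1{\beta_2^{\nu_0}(1-\nu_0\nu_2)}\Big].
\end{equation}
\end{theorem}

Compare \eqref{reverse} with \eqref{design}. For $\kappa=1$, each pattern reduces the error of every agent with respect to its selected neighbor, yet the sliding motion increases all the errors. The estimate \eqref{design}, which underlies \cite[Lemma~2]{zhou2021}, therefore does not extend through ties between teammates. The bound \eqref{Tc} has the form of the settling-time bound in \cite{polyakov2012}, but it now bounds the time to collision.

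\begin{remark}
The crown may start at the safe distance $r_0=\tilde d$. Raising $\lambda$ does not help: the condition on $\bar v$ holds for all large $\lambda$, and $T_c$ is proportional to $1/\lambda$. Any larger team also has a colliding solution, obtained by placing the extra agents far from the crown and from each other.
\end{remark}

\begin{remark}
Filippov solutions need not be unique, and Theorem~\ref{t1} is a worst-case statement. It rules out a safety guarantee for all solutions. We do not claim that the collapse is typical or attracting.
\end{remark}

\section{Second-Order Agents with Ranging Errors}\label{sec4}
Sliding solutions are classically related to motion under small measurement errors \cite{hermes1967,hajek1979}. We use this idea in a model that has no algebraic loop and needs no sharing convention. Let $v_i\equiv0$, and let each agent track its command with time constant $\tau>0$:
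\begin{equation}\label{second}
\begin{aligned}
\dot x_i&=y_i,\\
\tau\dot y_i&=-y_i+\big[g(\|x_i-x_j\|)+\kappa\,u_{ij}^\top y_j\big]u_{ij}.
\end{aligned}
\end{equation}
The bracket is replaced by zero if $\|x_i-x_j\|\ge d$. Here $j\ne i$ is the neighbor that \emph{appears} closest, that is, it minimizes $\|x_i-x_j\|+e_{ij}(t)$. The errors $e_{ij}$ affect only this choice.

With $\chi:=\cos(\frac\pi3+2h)$, the counterpart of \eqref{star} is
\begin{equation}\label{star2}
\Big(1-\frac\kappa2\Big)\Big(\frac\kappa2+\kappa\cos2h-1\Big)\cos(\tfrac\pi6+h)>(1-\kappa\chi)\sin h .
\end{equation}
If $\kappa>2/3$, it holds for all large $N$, because the left side has a positive limit and the right side tends to zero. For $\kappa=1$ and $N=18$, the two sides are $0.168\ldots$ and $0.143\ldots$.

\begin{theorem}\label{t2}
Let $\kappa\in(2/3,1]$, let $N\ge7$ satisfy \eqref{star2}, and let $n=2N$. Suppose that $g$ is continuously differentiable on $(0,d)$. For any $r_0\in(0,d)$ and $\epsilon,\delta>0$, there exist $T,\tau_0>0$, a neighborhood $\mathcal O$ of $(r_0p,0)$ in $\bR^{mn}\times\bR^{mn}$, and periodic piecewise constant errors with $|e_{ij}|\le\epsilon$, such that the following holds. For each $\tau\in(0,\tau_0)$, every solution of \eqref{second} starting in $\mathcal O$ satisfies $\|x_i(T)\|<\delta$ for all $i$.
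\end{theorem}

The error signal is fixed in advance and is the same for all initial states in $\mathcal O$. Along these solutions the apparent closest neighbor is always unique, and it changes finitely often. The theorem concerns the velocity loop in \eqref{second}. We do not analyze the adaptive tracking controller of \cite{zhou2021}.

\section{Design of Safe Feedforward Terms}\label{sec5}
The collapse relies on negative escape speeds, which can be prevented in two ways. The first is to saturate $g$ and take $\kappa\le2/3$. The second is to compensate only for a neighbor that moves towards the agent, replacing \eqref{lawb} by
\begin{equation}\label{oneside}
c_i=g(r_i)+\kappa\max\{0,\,u_i^\top\dot x_{s(i)}\}.
\end{equation}
Under \eqref{oneside}, a pair has the unique solution $c_i=c_j=g(r_i)$, and solutions are again defined by \eqref{fil}. For $\kappa=1$ and a single moving object we have $\dot r_i\ge g(r_i)$, so \eqref{design} is retained as an upper bound on $\dot{\tilde\rho}_i$.

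\begin{theorem}\label{t3}
Consider either of the following designs.
\begin{enumerate}
\item[(a)] The law is \eqref{law} with $\kappa\le2/3$, and $g$ has a finite limit $g_0>0$ at zero. Choose $d_0\in(0,d)$ such that $|g-g_0|\le(2/3)^ng_0/8$ on $(0,d_0]$, and put $c_*:=(2/3)^ng_0/2$.
\item[(b)] The law is \eqref{lawa}, \eqref{oneside} with $\kappa\in[0,1]$. Choose any $d_0\in(0,d)$, and put $c_*:=\gmin(d_0)$.
\end{enumerate}
If $\bar v\le2^{-n-2}c_*$, then every maximal solution is defined on $[0,\infty)$ and satisfies
\begin{align}
\rmin(t)&\ge2^{-n}\min\{d_0,\rmin(0)\}, && t\ge0,\label{safe1}\\
\rmin(t)&\ge2^{1-n}d_0, && t\ge2^{n+2}d_0/c_* .\label{safe2}
\end{align}
\end{theorem}

The settling time in \eqref{safe2} does not depend on the initial state. Design (a) includes $g=\min\{g_0,\gft\}$, for which $d_0$ can be chosen independently of $n$. Design (b) includes $\gft$ itself. Together with Theorem~\ref{t1}, this identifies the threshold.

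\begin{corollary}\label{c1}
Consider \eqref{law}, \eqref{pair} with $v_i\equiv0$, in any dimension $m\ge2$.
\begin{enumerate}
\item[(i)] If $g$ has a finite limit at zero, then some team has a colliding solution if and only if $\kappa>2/3$.
\item[(ii)] For every $g$ satisfying Assumption~\ref{as1}, some team has a solution whose mutual distances keep their ratios and tend to zero if and only if $\kappa>2/3$.
\end{enumerate}
\end{corollary}

\begin{remark}
Theorem~\ref{t3} guarantees a separation that may be far below $\tilde d$, and its constants are not claimed to be optimal. Its proof follows the diameter of a cluster, as is common in consensus analysis \cite{moreau2005}, but it runs backwards in time and enlarges the cluster when needed. For plain repulsion without a formation task, see also \cite{cortes2005,cortes2008}.
\end{remark}

\section{Numerical Example}\label{sec6}
Let $\kappa=1$, $N=16$ and $v_i\equiv0$. Table~\ref{tab1} lists the speeds \eqref{z}, whose sum is $\Sigma\approx81.67$. The thirteen tips with $z_k>2$ are pulled inwards under $s_2$. No escape speed vanishes in $s_1$ or $s_2$, so the local-minimum term of \cite{zhou2021} would be inactive in both patterns.

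\begin{table}[h]\centering
\caption{Escape speeds of the ring under $s_2$}\label{tab1}
\begin{tabular}{c||c|c|c|c|c}\hline
$z_1,\dots,z_5$&0.500&1.462&2.351&3.172&3.930\\\hline
$z_6,\dots,z_{10}$&4.631&5.279&5.877&6.429&6.940\\\hline
$z_{11},\dots,z_{15}$&7.412&7.848&8.250&8.622&8.966\\\hline
\end{tabular}
\end{table}

We have $(R_b,R_a)\approx(2.563,3.380)$ and
\begin{align*}
(B_1,A_1)&\approx(-0.3759,\ 0.4330),\\
(B_2,A_2)&\approx(1.0019,\ -1.3227).
\end{align*}
Equation \eqref{mix} gives $w_1\approx0.74$, $w_2\approx0.26$ and $\mu\approx0.00692$.

Now take the simulation parameters of \cite{zhou2021}: $d=2$\,m, $\tilde d\approx1.995$\,m, $\beta_1=\beta_2=0.6$ and $(\nu_0,\nu_1,\nu_2)=(0.9,1.2,0.6)$. The crown with side $\tilde d$ is about $13.5$\,m across. Since $\alpha(\rho)\ge0.6^{0.9}\rho^{0.54}$, its 32 agents meet along \eqref{collapse} within
\[
\frac{2^{0.46}}{0.46\cdot0.6^{0.9}\,\mu\lambda}<\frac{690}{\lambda}\ \text{seconds}.
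\]

\section{Conclusions}\label{sec7}
Velocity feedforward makes closest-neighbor avoidance exact against one moving object, but any weight above $2/3$ allows a team to collapse. This threshold is exact when the repulsion speed has a finite limit at contact, and it is exact for shape-preserving collapse in general. A one-sided feedforward excludes collisions for every weight when the formation velocities are small.

We have not decided whether the unbounded law $\gft$ admits other kinds of collision for $0<\kappa\le2/3$. The smallest colliding team for $\kappa=1$ and the best dependence on $n$ in Theorem~\ref{t3} also remain open.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{l2}}
The distance between two points on given concentric circles increases strictly with their angular separation in $[0,\pi]$. Hence the ring--ring and ring--tip distances exceed $1$ except on the edges. The tip--tip distances are at least
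\[
2R_a\sin h=2\sin(\tfrac\pi6+h)>1 .
\]

Next, the edge lengths can be perturbed independently, by the usual stress argument of rigidity theory. A linear dependence among their gradients at $p$ is a family of numbers $\omega_{ij}=\omega_{ji}$ on the edges such that $\sum_j\omega_{ij}(p_i-p_j)=0$ for every $i$. A tip has two nonparallel edges, so both coefficients vanish. Each ring agent is then left with two nonparallel edges, so the remaining coefficients vanish too. The map from planar configurations to edge lengths is therefore a submersion at $p$.

Fix $s\in\mathcal S$ and a small $\eta>0$. Give the edge $\{i,s(i)\}$ the length $1+\eta\,\mathrm{depth}(i)$, and give every unused edge the length $1+\eta n$. These lengths are realized by configurations that tend to $p$ as $\eta\to0$. Any other edge at $i$ is either unused or is used by an agent of depth $\mathrm{depth}(i)+1$. Thus $s(i)$ is the unique closest neighbor of $i$ for small $\eta$.

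This property is open in $\bR^{mn}$, so generic configurations with pattern $s$ accumulate at $p$. After scaling, they accumulate at $rp$. Since $F_s$ is continuous there, \eqref{fil} gives $F_s(t,rp)\in\mathcal F(t,rp)$.

\subsection{Proof of Lemma~\ref{l3}}
\textbf{(1)} \emph{Validity of \eqref{star}.}
If $\kappa>2/3$, there is $L$ such that $\Lambda:=\sum_{l=0}^L\kappa^l>2/\kappa$. By \eqref{z}, we have $z_k\ge\sum_{l=0}^{k-2}(\kappa\cos2h)^l$ for $k\ge2$. Hence $\liminf_{N\to\infty}\Sigma/N\ge\Lambda$. After division by $N$, condition \eqref{star} takes the form
\[
\frac\Sigma N\Big[\frac\kappa2\cos(\tfrac\pi6+h)-\sin h\Big]>\cos(\tfrac\pi6+h)+O(1/N).
\]
The right side tends to $\sqrt3/2$, and the lower limit of the left side is at least $\Lambda\kappa\sqrt3/4>\sqrt3/2$.

For $\kappa=1$ and $N=16$, Table~\ref{tab1} gives $81<\Sigma<82$. Also, $\cos(\frac\pi6+h)>0.75$ and $\sin h<0.2$. The left side of \eqref{star} thus exceeds $(40.5-16.5)\cdot0.75=18$, and the right side is less than $82.5\cdot0.2=16.5$.

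\textbf{(2)} \emph{The polytope $\mathcal P$ has full dimension.}
Let $q\in\bR^{2n}$ be such that $q^\top f_s$ is the same for all $s\in\mathcal S$. We show that $q=0$.

In $s_2$ and its rotations, no agent avoids a tip. Switching $a_k$ from $b_k$ to $b_{k-1}$ therefore changes only the velocity of $a_k$. If $c$ and $c'$ are its escape speeds before and after the switch, then
\begin{equation}\label{switch}
c\,q_{a_k}^\top(a_k-b_k)=c'\,q_{a_k}^\top(a_k-b_{k-1}).
\end{equation}
Rotate $s_2$ so that $a_k$ plays the role of $a_1$. Then $c=c'=1-\kappa z_1/2>0$, so the two inner products in \eqref{switch} are equal. Now let $a_k$ play the role of $a_2$. Then
\[
c=1-\kappa z_2/2<1<1+\kappa z_1\cos(\tfrac\pi3-2h)=c',
\]
so both inner products vanish. Hence $q_{a_k}=0$ for all $k$.

Next, in $s_2$, switch $b:=b_{N-1}$ from $b_{N-2}$ to $b_0$. This changes only the velocities of $b$ and of one tip. The escape speed of $b$ changes from $z_{N-1}$ to $z_2$. With $Q_-:=q_b^\top(b-b_{N-2})$ and $Q_+:=q_b^\top(b-b_0)$, we get
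\[
z_{N-1}Q_-=z_2Q_+ .
\]
Reflecting both patterns in the axis through $b$ gives $z_2Q_-=z_{N-1}Q_+$. Since $z_2>1>z_1$ and $\kappa\cos2h>0$, the speeds $z_1,\dots,z_{N-1}$ increase strictly. Thus $Q_\pm=0$ and $q_b=0$. By rotation, $q=0$.

\textbf{(3)} \emph{An interior contraction.}
By part (2), the mean $\bar f$ of all the $f_s$ is an interior point of $\mathcal P$. It is invariant under the symmetries of the crown, so it is radial. For small $\eta>0$, the two fields
\[
(1-\eta)(B_l,A_l)+\eta\bar f,\qquad l=1,2,
\]
are interior points of $\mathcal P$ and still satisfy the strict inequalities \eqref{signs}. Applying \eqref{mix} to them gives an interior point $-\mu p$ with $\mu>0$.

\subsection{Proof of Theorem~\ref{t1}}
By Lemma~\ref{l3}, $\mathcal P$ contains a closed ball in $\bR^{2n}$ with center $-\mu p$ and some radius $\eta>0$. The recursion defining $F_s$ is linear in $g$ and the $v_i$, so
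\[
F_s(t,rp)=g(r)f_s+E_s,\qquad \|E_s\|\le C\bar v .
\]
Here $C>0$ depends only on $\kappa$ and $N$, and $E_s\in\bR^{2n}$ because the $v_i$ are planar. Put $\varepsilon:=\eta/C$. For $r\le r_0$ and every unit vector $q\in\bR^{2n}$,
\begin{align*}
\max_{s\in\mathcal S}q^\top F_s(t,rp)&\ge g(r)(-\mu\,q^\top p+\eta)-C\bar v\\
&\ge-\mu g(r)\,q^\top p .
\end{align*}
By the separation theorem, $-\mu g(r)p$ lies in the convex hull of the $F_s(t,rp)$. By Lemma~\ref{l2}, it lies in $\mathcal F(t,rp)$. Hence \eqref{collapse} is a solution on $[0,T_c)$, and $T_c\le r_0/(\mu\gmin(r_0))<\infty$.

If $g=\gft$, then $\dot{\tilde\rho}_i=-r\dot r=\mu\lambda\alpha(\tilde\rho_i)$, which is \eqref{reverse}. Therefore $\mu\lambda T_c\le\int_0^\infty d\rho/\alpha(\rho)$. Using $\alpha\ge\beta_2^{\nu_0}\rho^{\nu_0\nu_2}$ on $(0,1]$ and $\alpha\ge\beta_1^{\nu_0}\rho^{\nu_0\nu_1}$ on $[1,\infty)$ gives \eqref{Tc}.

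\subsection{Proof of Theorem~\ref{t2}}
\textbf{(1)} \emph{Two cyclic selections.}
Ranging errors permit neighbor selections with long cycles. Define
\begin{align*}
\sigma_1&:\ a_k\mapsto b_k,\quad b_k\mapsto a_{k+1},\\
\sigma_2&:\ a_k\mapsto b_k,\quad b_k\mapsto b_{k-1},
\end{align*}
and let $\sigma_1'$ and $\sigma_2'$ be their mirror images. For any of these four maps $\sigma$, put $u_i:=u_{i\sigma(i)}$. Under this selection, \eqref{second} becomes
\[
\dot x=y,\qquad \tau\dot y=-(I-\kappa M_\sigma(x))y+G_\sigma(x),
\]
where $(M_\sigma y)_i=u_iu_i^\top y_{\sigma(i)}$ and $(G_\sigma)_i=g(\|x_i-x_{\sigma(i)}\|)u_i$.

In the norm $\max_i\|y_i\|$, the matrix $M_\sigma^2$ has norm at most $\max_i|u_i^\top u_{\sigma(i)}|$. Near the scaled crowns this is less than $1$, because adjacent edges are not parallel. Hence $-(I-\kappa M_\sigma)$ is Hurwitz there, and $F_\sigma:=(I-\kappa M_\sigma)^{-1}G_\sigma$ is continuously differentiable.

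At $x=rp$, in units of $g(r)$, the escape speeds under $\sigma_1$ solve $c_a=1-\kappa\chi c_b$ and $c_b=1-\kappa c_a/2$. Thus
\[
c_a=\frac{1-\kappa\chi}{1-\kappa^2\chi/2},\qquad c_b=\frac{1-\kappa/2}{1-\kappa^2\chi/2}.
\]
Under $\sigma_2$, the ring has escape speed $z=1/(1-\kappa\cos2h)$ and the tips have $1-\kappa z/2$. Both selections are rotation invariant. Averaging each field with its mirror image therefore gives the radial fields
\[
\big(-c_b\cos(\tfrac\pi6+h),\ \tfrac{\sqrt3}2c_a\big),\qquad
\big(z\sin h,\ \tfrac{\sqrt3}2(1-\tfrac{\kappa z}2)\big).
\]
For these two pairs, \eqref{signs} is equivalent to \eqref{star2}. Let $w_1$, $w_2$ and $\mu$ be given by \eqref{mix}. Then \eqref{collapse} solves $\dot x=\bar F(x)$, where
\[
\bar F:=\tfrac{w_1}2(F_{\sigma_1}+F_{\sigma_1'})+\tfrac{w_2}2(F_{\sigma_2}+F_{\sigma_2'}).
\]

\textbf{(2)} \emph{The error signal.}
Choose $T>0$ with $0<r(T)R_a<\delta/2$. Let $\mathcal U$ be a neighborhood of $\{r(t)p:0\le t\le T\}$ in which the Hurwitz and smoothness properties above hold. By Lemma~\ref{l2}, we can shrink $\mathcal U$ so that, for all four selections and all $j\ne i$,
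\begin{equation}\label{apparent}
\|x_i-x_{\sigma(i)}\|<\min\{d,\ \|x_i-x_j\|+\epsilon\}.
\end{equation}

Let $\sigma^t$ run through the four selections with period $\theta=T/L$, where $L$ is an integer. It spends the fractions $w_1/2$, $w_1/2$, $w_2/2$ and $w_2/2$ of each period in $\sigma_1$, $\sigma_1'$, $\sigma_2$ and $\sigma_2'$. Set $e_{ij}(t)=-\epsilon$ if $j=\sigma^t(i)$, and $e_{ij}(t)=0$ otherwise. By \eqref{apparent}, $\sigma^t(i)$ is the unique apparent closest neighbor of $i$ while $x\in\mathcal U$.

Over one period, the solution of
\[
\dot\xi=F_{\sigma^t}(\xi),\qquad \xi(0)=r_0p,
\]
advances by $\theta\bar F(\xi)+O(\theta^2)$. As for Euler's method, the discrete Gronwall inequality gives $\xi(t)\to r(t)p$ uniformly on $[0,T]$ as $L\to\infty$. Fix $L$ so that $\xi$ stays in $\mathcal U$ and $\|\xi_i(T)\|<\delta$ for all $i$.

\textbf{(3)} \emph{The velocity loop.}
We use Tikhonov's theorem \cite[Ch.~11]{khalil2002} in the following form. Consider
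\[
\dot x=y,\qquad \tau\dot y=-H(x)(y-F(x)),
\]
with $H$ and $F$ continuously differentiable. Suppose that $-H$ is Hurwitz along a solution $\xi$ of $\dot\xi=F(\xi)$ on $[t',t'']$, where $t'<t''$. If $\tau\to0$, $x(t')\to\xi(t')$ and $y(t')$ stays bounded, then $x\to\xi$ uniformly on $[t',t'']$ and $y(t'')\to F(\xi(t''))$.

Apply this successively on the $4L$ intervals where $\sigma^t$ is constant, with $H=I-\kappa M_\sigma$ and $F=F_\sigma$. Under the scheduled selections, $x\to\xi$ uniformly on $[0,T]$ as $\tau\to0$ and $(x(0),y(0))\to(r_0p,0)$. For small $\tau_0$ and $\mathcal O$, the motion therefore stays in $\mathcal U$, where it coincides with the solution of \eqref{second}, and it satisfies $\|x_i(T)\|<\delta$.

\subsection{Proof of Theorem~\ref{t3}}
\textbf{(1)} \emph{Escape speeds are positive.}
We show that, at generic configurations,
\begin{equation}\label{push}
r_i<d_0\quad\Longrightarrow\quad c_i\ge c_* .
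\end{equation}
For design (b) this is immediate. For design (a), put $W:=(2/3)^ng_0/4$. We prove by induction on the depth $\ell$ of $i$ that
\begin{equation}\label{ind}
c_*\le c_i\le3(g_0+W)\big(1-(2/3)^{\ell+1}\big).
\end{equation}
For $\ell=0$, equation \eqref{pair} gives $\frac35(g_0-W)\le c_i\le g_0+W$. This implies \eqref{ind}, since $W\le g_0/9$.

For $\ell\ge1$, let $j=s(i)$. Then $r_j\le r_i<d_0$, and
\[
c_i=g_0+\kappa\,(u_i^\top u_j)\,c_j+\zeta_i,
\]
where $|\zeta_i|\le|g(r_i)-g_0|+\bar v\le W$. As $c_j>0$, we have $c_i\le g_0+W+\frac23c_j$, which gives the upper bound. Lemma~\ref{l1} gives the lower bound:
\[
c_i\ge g_0-W-\tfrac13c_j\ge(2/3)^\ell(g_0+W)-2W\ge c_* .
\]

Consequently, along any solution and for almost all $t$, an agent with $r_i<d_0$ has a velocity that is a convex combination of vectors
\begin{equation}\label{form}
c\,u_{ij}+w,\qquad c\ge c_*,\quad\|w\|\le\bar v,\quad\|x_i-x_j\|=r_i .
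\end{equation}

\textbf{(2)} \emph{Closed clusters expand.}
Call $K\subset V$, with $|K|\ge2$, \emph{closed} at time $t$ if it contains all closest neighbors of its members. Its diameter $D_K(t)$ is locally absolutely continuous. We claim that, at almost all times when $K$ is closed and $D_K<d_0$,
\begin{equation}\label{diam}
\dot D_K\ge c_*\,\rmin/D_K-2\bar v .
\end{equation}
Let $i,i'\in K$ realize the diameter, and put $e:=u_{ii'}$. The function $D_K-\|x_i-x_{i'}\|$ has a minimum at this time, so $\dot D_K=e^\top(\dot x_i-\dot x_{i'})$ whenever the derivatives exist. If $j$ is a closest neighbor of $i$, then $j\in K$, and
\[
D_K^2\ge\|x_j-x_{i'}\|^2=D_K^2-2D_Kr_i\,e^\top u_{ij}+r_i^2 .
\]
Thus $e^\top u_{ij}\ge\rmin/(2D_K)$. Since $r_i\le D_K<d_0$, \eqref{form} gives $e^\top\dot x_i\ge c_*\rmin/(2D_K)-\bar v$. The same bound holds for $-e^\top\dot x_{i'}$, which proves \eqref{diam}.

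\textbf{(3)} \emph{A backward estimate.}
Let $0<\delta\le2^{-n}d_0$. Suppose that $\rmin\ge\delta$ on $[t',t'']$ and that $\rmin(t'')\le2\delta$. We show that
\begin{equation}\label{back}
\rmin(t')\le2^{n-1}\delta,\qquad t''-t'<C\delta,
\end{equation}
where $C:=2^{2n+1}/c_*$. On $[t',t'']$, inequality \eqref{diam} gives $\dot D_K\ge\eta:=2^{-n-1}c_*$ at almost all times when $K$ is closed and $D_K<2^n\delta$.

We construct sets $K_k$ of $k$ agents and times $t_k$ such that $D_{K_k}(t_k)\le2^{k-1}\delta$. Let $t_2=t''$, and let $K_2$ consist of two agents at distance $\rmin(t'')$. Given $K_k$, consider the times in $[t',t_k]$ at which $K_k$ is not closed. They form a compact set. Let $t_{k+1}$ be its maximum, or $t'$ if it is empty.

On $(t_{k+1},t_k]$ the set $K_k$ is closed. Its diameter increases whenever it is below $2^n\delta$, and it ends below that value. It is therefore below $2^n\delta$ throughout, and
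\begin{equation}\label{step}
0<D_{K_k}(t_{k+1})\le2^{k-1}\delta-\eta\,(t_k-t_{k+1}).
\end{equation}

If the compact set was empty, we stop. Otherwise, at time $t_{k+1}$, some $i\in K_k$ has a closest neighbor $j\notin K_k$. Since $\|x_i-x_j\|=r_i\le D_{K_k}$, the set $K_{k+1}:=K_k\cup\{j\}$ has diameter at most $2^k\delta$ at that time.

The set $V$ is always closed, so the construction stops at some $k\le n$ with $t_{k+1}=t'$. The last instance of \eqref{step} gives $\rmin(t')\le2^{n-1}\delta$. Summing all instances gives $t''-t'<2^n\delta/\eta=C\delta$.

\textbf{(4)} \emph{Conclusion.}
Let $\delta_0:=2^{-n}\min\{d_0,\rmin(0)\}$. If $\rmin$ reached $\delta_0$ for the first time at some $t''$, then \eqref{back} would give $\rmin(0)\le2^{n-1}\delta_0\le\rmin(0)/2$, which is impossible. This proves \eqref{safe1}. The velocities are bounded on $\{\rmin\ge\delta_0\}$, so maximal solutions exist for all $t\ge0$.

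By \eqref{back}, if $\delta\le2^{-n}d_0$ and $\rmin\ge\delta$ on $[t',\infty)$, then $\rmin\ge2\delta$ on $[t'+C\delta,\infty)$. Choose $L\ge0$ with $2^{-n-L}d_0\le\delta_0$, and apply this to $\delta=2^{-n-l}d_0$ for $l=L,L-1,\dots,0$. We obtain $\rmin\ge2^{1-n}d_0$ after a total time of less than $2^{1-n}Cd_0=2^{n+2}d_0/c_*$. This proves \eqref{safe2}.

\subsection{Proof of Corollary~\ref{c1}}
For $\kappa>2/3$, both solutions are supplied by Lemma~\ref{l3} and Theorem~\ref{t1}. For $\kappa\le2/3$, part (i) follows from Theorem~\ref{t3}(a).

For part (ii), let $\kappa\le2/3$, and suppose that the distances keep their ratios and tend to zero. The set $K:=\{i:r_i=\rmin\}$ does not depend on time. It is closed, because a closest neighbor of one of its members is at distance $\rmin$ from that member.

Eventually $\rmin<d$. In every limit in \eqref{fil}, the members of $K$ then select neighbors in $K$, and they all have the same repulsion speed $g(\rmin)$. The bound of Lemma~\ref{l1} passes to the limit. The induction \eqref{ind} therefore applies within $K$, with $g_0=g(\rmin)$ and $\zeta_i=0$, and all escape speeds in $K$ are positive.

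The argument for \eqref{diam} now gives $\dot D_K>0$ almost everywhere from that time on. This contradicts $D_K\to0$.

\end{document}
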